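\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\tr}{\operatorname{tr}}

\title{A Sharp Lower Bound for Smooth Drift Estimators in the Sub-fractional Vasicek Model with Unknown Hurst Index}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract:} We consider the Vasicek model $dX_t=(\mu+\theta X_t)dt+\sigma dS^H_t$ driven by sub-fractional Brownian motion, observed at $n$ equidistant times in $[0,1]$, with $\sigma$ small and $\mu+\theta X_0\neq0$. The loss of an estimator is the largest ratio of its small-noise variance to the information bound for known $H$. First, the bias-corrected least squares estimator has worst loss $\kappa(\theta)\log n+O(1)$ over $H\in(\frac12,1)$, with $\kappa(\theta)>0$ explicit. Second, among all estimators that do not depend on $H$ and are exact and differentiable at noise-free data, the smallest possible worst loss is
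\[
\frac{\log n}{\log\log n+\log\log\log n+O(1)},
\]
and weighted least squares attains it. In this class, bounded loss at a single $H$ forces a worst loss of order at least $\log n$. Finally, a non-differentiable estimator has error of the order of the information bound, in probability and uniformly in $H$.

\vskip 2mm
\noindent\textbf{Keywords:} least squares method, Vasicek model, sub-fractional Brownian motion, maximin efficiency, lower bound

\section{Introduction}

The Vasicek model driven by a sub-fractional Brownian motion (sub-fBm) $S^H$ is
\begin{equation}\label{model}
dX_t=(\mu+\theta X_t)dt+\sigma dS^H_t,\qquad X_0=x_0,\quad t\in[0,1].
\end{equation}
The initial value $x_0$ is known, and $(\mu,\theta)$ is to be estimated from the values of $X$ at $t_i=i/n$, $1\le i\le n$. Zhang et al. (2020) studied the least squares estimator (LSE) for $H\in(\frac12,1)$. They obtained a Gaussian limit at rate $\sigma$ when $n\to\infty$, $\sigma\to0$ and $n\sigma\to\infty$. Their limit is defined only if $\mu+\theta x_0\ne0$, which we assume throughout. Nakajima et al. (2022) treated least squares under small fractional noise.

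When the law of the noise is known, likelihood methods are available. Prakasa Rao (2021) applied them to the continuously observed sub-fractional Vasicek model. Kuang and Liu (2015) and Al-Harby et al. (2026) treated a discretely observed linear trend in sub-fractional noise. Kobayashi et al. (2025) proved efficiency of maximum likelihood for the mean of a Gaussian process under small noise.

The attraction of the LSE is that one formula serves for every $H$. For stationary long-memory errors this costs little: the sample mean keeps an asymptotic efficiency of about $98\%$ or more over the whole long-memory range. See Adenstedt (1974), Samarov and Taqqu (1988), Yajima (1988) for regression, and the survey of Ginovyan (2026). Sub-fBm behaves differently. For a constant drift observed continuously, the fundamental martingale (Dzhaparidze and van Zanten (2004), Tudor (2009)) already shows that the efficiency of least squares tends to zero as $H\uparrow1$. This leaves two questions: how much is lost with $n$ observations, and how much of it can another formula recover?

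We answer both, using the maximin efficiency criterion of Gastwirth (1966). Call an estimator \emph{smooth} if it is exact and differentiable at noise-free data. This class contains weighted and generalized least squares with any fixed working covariance, once the discretization bias is removed. Let $\rho_n(T,H)\geq1$ be the factor by which the small-noise variance of $T$ exceeds the information bound, in the worst direction. For the bias-corrected LSE $T_{\rm LS}$ we prove
\[
\rho_n(T_{\rm LS},H)=\kappa(\theta)\,\frac{1-n^{2H-2}}{2-2H}+O(1)
\]
uniformly in $n$ and $H$. Our main result is
\begin{equation}\label{intro}
\inf_{T\ \rm smooth}\ \sup_{1/2<H<1}\rho_n(T,H)=\frac{\log n}{\log\log n+\log\log\log n+O(1)} .
\end{equation}
Thus smooth estimators can improve the worst case of the LSE by a factor of order $\log\log n$, and by no more. Even this gain is impossible for those whose loss stays bounded at one value of $H$. We know of no earlier lower bound of this kind. The analytic step behind it is the frequency splitting of Brezis and Gallouet (1980). Iterated logarithms also appear in the sharp form of their inequality, see Bartuccelli et al. (2013).

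Section 2 contains the definitions and the basic inequalities. Section 3 gives the information bound and the loss of the LSE. Section 4 proves \eqref{intro} and the trade-off behind it. Section 5 shows that our variances also describe the weighted estimators when $n$ and $\sigma$ vary together, and that differentiability cannot be dropped from the lower bound. Section 6 works out an example.

\section{Preliminaries}

Put $v=\mu+\theta x_0\ne0$ and $\vartheta=(v,\theta)^\top$. We also write
\[
\eps=2-2H\in[0,1],\qquad \Lambda=\int_1^n x^{-1-\eps}dx\le\min(\log n,1/\eps).
\]
The constants $c,C,n_0$ and the $O$-terms depend only on $\vartheta$, locally uniformly, and in Section 4 also on $H_0$. They never depend on $n$, $\sigma$, $H$ or the estimator. We always take $n\ge n_0$. Matrix inequalities refer to quadratic forms, and $e_1,e_2$ is the standard basis of $\R^2$. Integrals over time without limits are over $[0,1]$.

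\medskip\noindent\emph{The noise.}
The sub-fBm of Bojdecki et al. (2004) is the centered Gaussian process with covariance
\[
s^{2H}+t^{2H}-\tfrac12\big((s+t)^{2H}+|s-t|^{2H}\big)=c_H\int_0^\infty\frac{(1-\cos s\xi)(1-\cos t\xi)}{\xi^{1+2H}}\,d\xi,
\]
where $c_H=\frac2\pi\Gamma(2H+1)\sin\pi H\le2\eps$. For bounded $w$ on $[0,1]$ let
\[
\hat w(\xi)=\int w(t)\sin(\xi t)\,dt,\qquad Q_\eps(w)=\int_0^\infty\hat w(\xi)^2\xi^{\eps-1}d\xi .
\]
With $Z=S^H/\sqrt{c_H}$ we then have $\E(\int w\,dZ)^2=Q_\eps(w)$. For vector-valued $w$, $Q_\eps(w)$ denotes the Gram matrix of its components. We set $\tau=\sigma\sqrt{c_H}$.

\medskip\noindent\emph{The observations.}
Let $g(t)=\int_0^te^{\theta s}ds$ and $f=(1,vg)^\top$. Solving \eqref{model} gives
\[
U_i:=X_{t_i}-x_0=m_i(\vartheta)+\tau Y_i,\qquad m_i(\vartheta)=vg(t_i),\qquad Y_i=\int_0^{t_i}e^{\theta(t_i-s)}dZ_s .
\]
For $a\in\R^n$ put $w_a(s)=\sum_ia_ie^{\theta(t_i-s)}\mathbf 1_{\{s\le t_i\}}$. If $\dot m$ is the Jacobian of $m$, then
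\begin{equation}\label{wa}
a^\top Y=\int w_a\,dZ,\qquad a^\top\dot m=\int w_af^\top .
\end{equation}
Let $\mathcal S_n$ be the space of functions that are constant on each $\Delta_i=(t_{i-1},t_i]$. Put $\lambda=ng(1/n)$ and $\phi(s)=e^{\theta(t_i-s)}/\lambda$ on $\Delta_i$. Both equal $1+O(1/n)$. The functions $w_a$ are exactly the products $u\phi$ with $u\in\mathcal S_n$.

Define the positive definite matrix $\Omega$ by $a^\top\Omega a=Q_\eps(w_a)$. It is the covariance of $Y$. The normalized information matrix is $I=\dot m^\top\Omega^{-1}\dot m$, so by \eqref{wa}
\begin{equation}\label{Idual}
b^\top Ib=\max_{0\ne u\in\mathcal S_n}\frac{(\int u\phi\,b^\top f)^2}{Q_\eps(u\phi)},\qquad b\in\R^2 .
\end{equation}

\medskip\noindent\emph{Smooth estimators and their loss.}
A measurable map $T:\R^n\to\R^2$ is \emph{smooth} if it is differentiable at $m(\vartheta)$ and $T(m(\vartheta'))=\vartheta'$ for all $\vartheta'$ near $\vartheta$. By \eqref{wa}, the two rows of its derivative correspond to a function $w=(w_1,w_2)^\top$ such that
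\[
\int wf^\top=\Id,\qquad \tau^{-1}(T(U)-\vartheta)\to\int w\,dZ\quad(\sigma\to0).
\]
In particular $\int w_1=1$. The limit has covariance $\Sigma=Q_\eps(w)$, and $\Sigma\ge I^{-1}$ by the Gauss--Markov theorem. The \emph{loss} of $T$ is
\[
\rho_n(T,H)=\max_{a\ne0}\frac{a^\top\Sigma a}{a^\top I^{-1}a}=\lambda_{\max}(I\Sigma)\ge1 .
\]
It is the same for the parametrizations $(v,\theta)$ and $(\mu,\theta)$. When $H$ is known, nonlinear generalized least squares has loss $1$. By dominated convergence, $\rho_n(T,H)$ is continuous on $[\frac12,1]$, the value at $H=1$ being defined through $Q_0$.

\medskip\noindent\emph{Weighted least squares.}
Weights $p_1\ge\dots\ge p_n=1$ are \emph{admissible} if $p_i\le1/t_i$. We identify them with a function $p\in\mathcal S_n$. Let $\tilde T_p$ be the pair $(a,b)$ minimizing
\[
\sum_{i=1}^np_i\Big(U_i-U_{i-1}-\frac{a+bU_{i-1}}n\Big)^2,
\]
and put
\[
T_p=\Phi(\tilde T_p),\qquad \Phi(a,b)=\frac{\log(1+b/n)}{b/n}\,(a,b)^\top .
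\]
The fraction is $1$ at $b=0$, and $T_p=0$ where the definition fails. For $p\equiv1$, $\tilde T_p$ is the estimator of Zhang et al. (2020) in the coordinates $(v,\theta)$, and we write $T_{\rm LS}=T_p$. The map $\Phi$ removes a bias of order $1/n$. For fixed $H$ it does not affect the limit law when $n\sigma\to\infty$.

With $\eta_i=\int_{\Delta_i}\phi\,dZ$, the observations satisfy exactly
\begin{equation}\label{rec}
n(U_i-U_{i-1})=\lambda(v+\theta U_{i-1}+\tau n\eta_i).
\end{equation}
Writing $F_i=(1,U_{i-1})^\top$ and $\hat G=n^{-1}\sum p_iF_iF_i^\top$, we get
\begin{equation}\label{exact}
\tilde T_p=\lambda(\vartheta+\tau\zeta'),\qquad \zeta'=\hat G^{-1}\sum_ip_iF_i\eta_i .
\end{equation}
Let $\bar f=f(t_{i-1})$ on $\Delta_i$. At noise-free data $\hat G$ equals $G=\int p\bar f\bar f^\top$, and
\[
G\ge\int\bar f\bar f^\top\ge c\,\Id .
\]
Moreover $\Phi(\lambda\vartheta)=\vartheta$, and $z\mapsto\Phi(\lambda z)$ has Jacobian $D=\Id+O(1/n)$ at $\vartheta$. Hence $T_p$ is smooth, $\dot m$ has rank two, and
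\begin{equation}\label{infl}
w=D\,u_p\,\phi,\qquad u_p=p\,G^{-1}\bar f .
\end{equation}

\medskip
We need two lemmas on the forms $Q_\eps$. Part (a) of the first is a case of Pitt's inequality, see Beckner (1995).

\begin{lemma}\label{lemQ}
Let $\eps\in[0,1]$, let $w$ be bounded and let $u\in\mathcal S_n$. Then

(a) $Q_\eps(w)\le\frac{\pi^2}4\int t^{1-\eps}w(t)^2dt$;

(b) $\|u\phi-u\|_2^2\le Cn^{-1}Q_\eps(u)$ and $Q_\eps(u\phi)=(1+O(n^{-1/2}))Q_\eps(u)$;

(c) $\big(\int_N^\infty|\hat u|\,\xi^{-1}d\xi\big)^2\le C\int_N^\infty\hat u^2\xi^{\eps-1}d\xi$ for $N=2\pi n$.
\end{lemma}

\begin{proof}
(a) For $\eps=1$, Plancherel's theorem gives $Q_1(w)=\frac\pi2\|w\|_2^2$. For $\eps=0$, insert a factor $e^{-\delta\xi}$ in the definition and let $\delta\downarrow0$ to obtain
\begin{equation}\label{logker}
Q_0(w)=\iint L(s,t)w(s)w(t)\,ds\,dt,\qquad L(s,t)=\tfrac12\log\frac{s+t}{|s-t|}\ge0 .
\end{equation}
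The bound follows from $2|w(s)w(t)|\le w(s)^2s/t+w(t)^2t/s$ and
\[
\int_0^\infty L(s,t)\frac{dt}t=2\sum_{j\ge0}(2j+1)^{-2}=\frac{\pi^2}4 .
\]
By Stein and Weiss (1958), an operator of norm at most $K$ from $L^2(\omega_j)$ to $L^2(\omega'_j)$ for $j=0,1$ has norm at most $K$ from $L^2(\omega_0^{1-\eps}\omega_1^\eps)$ to $L^2((\omega'_0)^{1-\eps}(\omega'_1)^\eps)$. Apply this to $w\mapsto\hat w$ with $\omega_0=t$, $\omega'_0=1/\xi$, $\omega_1=\omega'_1=1$ and $K=\pi/2$.

(b) If $u$ equals $u_i$ on $\Delta_i$, then
\[
\xi\hat u(\xi)=2\sin\frac{\xi}{2n}\sum_iu_i\sin\frac{(i-\frac12)\xi}{n}.
\]
The sines in the sum are orthogonal on $[0,\pi n]$, where $2\sin(\xi/2n)\ge2\xi/(\pi n)$. Thus $\int_0^{\pi n}\hat u^2\ge\frac2\pi\|u\|_2^2$, and so $\|u\|_2^2\le CnQ_\eps(u)$. The first claim follows from $\phi=1+O(1/n)$. The second follows from the first, part (a) and the triangle inequality.

(c) The function $\xi\hat u(\xi)$ has period $N$. Let $r^2$ be its mean square over a period. Then
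\[
\int_N^\infty|\hat u|\,\xi^{-1}d\xi\le\sum_{j\ge1}\frac{Nr}{(jN)^2}\le \frac{2r}N,\qquad
\int_N^{2N}\hat u^2\xi^{\eps-1}d\xi\ge \frac{r^2}{8N^2}.\qedhere
\]
\end{proof}

For $h\in C^2[0,1]$ put $\|h\|_*=\max_{0\ne u\in\mathcal S_n}|\int uh|/Q_\eps(u)^{1/2}$.

\begin{lemma}\label{lemD}
(a) $\|h\|_*^2\le\frac4{\pi^2}h(0)^2\Lambda+C\|h\|_{C^2}^2$.

(b) For bounded $w$, $N\ge1$ and $\eps_0\in(0,1]$,
\[
\frac\pi2\Big|\int w\Big|\le\big[Q_0(w)(\log N+C)\big]^{1/2}+C\big[Q_{\eps_0}(w)N^{-\eps_0}/\eps_0\big]^{1/2}.
\]
\end{lemma}

\begin{proof}
Let $\|h\|_{C^2}\le1$. Extend $h$ to a $C^2$ function on $[0,\infty)$ with support in $[0,2]$ and norm at most $C$, and let $\hat h$ be the sine transform of the extension. Then $|\hat h(\xi)|\le C\xi$, and two integrations by parts give $|\hat h(\xi)-h(0)/\xi|\le C\xi^{-2}$. Hence for $N\ge1$
\[
\int_0^N\hat h^2\xi^{1-\eps}d\xi\le h(0)^2\int_1^N\xi^{-1-\eps}d\xi+C .
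\]
Split Parseval's identity $\frac\pi2\int wh=\int_0^\infty\hat w\hat h$ at $N$. The Cauchy--Schwarz inequality gives
\[
\frac\pi2\Big|\int wh\Big|\le\Big[\int_0^N\hat w^2\xi^{\eps-1}d\xi\Big]^{\frac12}\Big[h(0)^2\int_1^N\frac{d\xi}{\xi^{1+\eps}}+C\Big]^{\frac12}+C\int_N^\infty|\hat w|\frac{d\xi}\xi .
\]
For (a), take $w\in\mathcal S_n$ and $N=2\pi n$, use Lemma \ref{lemQ}(c), and apply Cauchy--Schwarz to the sum of the two terms. For (b), take $h=1$ and $\eps=0$, and bound the last integral by $[Q_{\eps_0}(w)N^{-\eps_0}/\eps_0]^{1/2}$.
\end{proof}

\section{The Efficiency of the Least Squares Estimator}

The first theorem shows that $\tau^2I^{-1}$ is a lower bound for all estimators, uniformly in $H$ and with no relation between $n$ and $\sigma$. The second gives the distance of the LSE from it.

\begin{theorem}\label{thInfo}
Let $H\in[\frac12,1)$ and let $\sigma\le\sigma_0(\vartheta)$. For every estimator $T$, smooth or not, and every $a\in\R^2$,
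\[
\sup_{|\vartheta'-\vartheta|\le\sigma^{2/3}}\E_{\vartheta'}\big(a^\top(T-\vartheta')\big)^2\ge\big(1-C\sigma^{2/3}-Cn^{-1/2}\big)\,\tau^2a^\top I^{-1}a .
\]
\end{theorem}

\begin{theorem}\label{thLS}
Let $k=(\int g^2-g\int g)/(\int g^2-(\int g)^2)$ and
\[
\kappa(\theta)=\frac2{\pi^2}\iint k(s)k(t)\log\frac{s+t}{|s-t|}\,ds\,dt>0 .
\]
Then $\rho_n(T_{\rm LS},H)=\kappa(\theta)\Lambda+O(1)$ uniformly in $H\in[\frac12,1]$. In particular, the supremum over $H\in(\frac12,1)$ is $\kappa(\theta)\log n+O(1)$.
\end{theorem}

We prepare the proofs with a lemma and two propositions.

\begin{lemma}\label{lemG}
Let $p$ be admissible and $\bar p=\int p\in[1,1+\log n]$. Then
\[
\bar p-C\le\frac1{(G^{-1})_{11}}\le\bar p,\qquad |G^{-1}e_1|\le \frac C{\bar p},\qquad |u_p|\le C\Big(1+\frac p{\bar p}\Big).
\]
If $p_it_i^{1-\eps}\le K$ for all $i$, then $Q_\eps(u_p)\le\frac{\pi^2}4KG^{-1}$.
\end{lemma}

\begin{proof}
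We have $G_{11}=\bar p$. Since $p_i\,g(t_{i-1})\le C$, we also have $|G_{12}|\le C$ and $c\le G_{22}\le C$. The first three claims now follow from $G\ge c\,\Id$ and
\[
1/(G^{-1})_{11}=G_{11}-G_{12}^2/G_{22},\qquad G^{-1}e_1=(G^{-1})_{11}(1,-G_{12}/G_{22})^\top .
\]
The last follows from Lemma \ref{lemQ}(a), because $\int t^{1-\eps}p^2\bar f\bar f^\top\le KG$.
\end{proof}

\begin{proposition}\label{propI}
For $H\in[\frac12,1]$,
\begin{equation}\label{Ibounds}
c\,\Id\le I\le\frac4{\pi^2}\Lambda\,e_1e_1^\top+C_1\Id,\qquad \frac1{(I^{-1})_{11}}=\frac4{\pi^2}\Lambda+O(1).
\end{equation}
For $\vartheta'$ near $\vartheta$, $I(\vartheta')\le\big(1+C|\vartheta'-\vartheta|+Cn^{-1/2}\big)I(\vartheta)$.
\end{proposition}

\begin{proof}
By \eqref{Idual} and Lemma \ref{lemQ}(b),
\begin{equation}\label{Istar}
(b^\top Ib)^{1/2}=(1+O(n^{-1/2}))\|b^\top f\|_*+O(n^{-1/2}|b|).
\end{equation}
Since $b^\top f(0)=b_1$ and $\Lambda\le\log n$, Lemma \ref{lemD}(a) gives the upper bound on $I$. It also bounds $1/(I^{-1})_{11}\le I_{11}$ from above.

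For the lower bounds take the admissible weights $p_i=t_i^{\eps-1}$. They satisfy $\bar p\ge\int_{1/n}^1t^{\eps-1}dt=\Lambda$. By Gauss--Markov, \eqref{infl}, Lemma \ref{lemQ}(b) and Lemma \ref{lemG} with $K=1$,
\[
I^{-1}\le D\,Q_\eps(u_p\phi)D^\top\le\tfrac{\pi^2}4G^{-1}+Cn^{-1/2}\Id .
\]
Hence $I\ge c\,\Id$. Using $1/(x+y)\ge1/x-y/x^2$, we also get
\[
1/(I^{-1})_{11}\ge\tfrac4{\pi^2}(\bar p-C)-Cn^{-1/2}\bar p^{\,2}\ge\tfrac4{\pi^2}\Lambda-C .
\]

Finally, replacing $\vartheta$ by $\vartheta'$ changes $b^\top f$ by a function that vanishes at $0$ and has $C^2$ norm at most $C|b||\vartheta'-\vartheta|$. By Lemma \ref{lemD}(a), its norm $\|\cdot\|_*$ obeys the same bound. The last claim follows from \eqref{Istar} and $|b|^2\le Cb^\top Ib$.
\end{proof}

\begin{proposition}\label{propRho}
For bounded $w=(w_1,w_2)^\top$,
\begin{equation}\label{sand}
\Big(\frac4{\pi^2}\Lambda-C\Big)Q_\eps(w_1)\le\lambda_{\max}(IQ_\eps(w))\le\beta_\eps(w),
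\end{equation}
where $\beta_\eps(w)=\frac4{\pi^2}\Lambda Q_\eps(w_1)+C_1\tr Q_\eps(w)$. For admissible $p$,
\begin{equation}\label{rhop}
\rho_n(T_p,H)=(1+O(n^{-1/2}))\,\lambda_{\max}(IQ_\eps(u_p)).
\end{equation}
\end{proposition}

\begin{proof}
The middle term of \eqref{sand} lies between $Q_\eps(w_1)/(I^{-1})_{11}$ and $\tr(IQ_\eps(w))$, so \eqref{Ibounds} applies. Next, \eqref{infl} gives $\rho_n(T_p,H)=\lambda_{\max}(D^\top ID\,Q_\eps(u_p\phi))$. We have $D^\top ID-I=O(n^{-1}\log n)$ and $I\ge c\,\Id$. So, as quadratic forms, $D^\top ID$ and $I$ agree up to a factor $1+O(n^{-1/2})$. By Lemma \ref{lemQ}(b) the same holds for $Q_\eps(u_p\phi)$ and $Q_\eps(u_p)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thInfo}]
The Gaussian vector $U$ has Fisher information $\mathcal I=\tau^{-2}I+Je_2e_2^\top$, where $J=\frac12\tr[(\Omega^{-1}\partial_\theta\Omega)^2]$. We first show that $J\le C/\eps$.

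Let $a_1,\dots,a_n$ be the columns of $\Omega^{-1/2}$. The functions $w^j=w_{a_j}$ are orthonormal for $Q_\eps$. For fixed $a$,
\[
\partial_\theta w_a(s)=\int w_ah_s=:Vw_a(s),\qquad h_s(r)=e^{\theta(r-s)}\mathbf 1_{[s,1]}(r).
\]
Writing $Q_\eps(\cdot,\cdot)$ for the bilinear form, Bessel's inequality and Lemma \ref{lemQ}(a) give
\[
J=\frac12\sum_{j,l}\big[Q_\eps(Vw^j,w^l)+Q_\eps(w^j,Vw^l)\big]^2\le2\sum_jQ_\eps(Vw^j)\le C\int\sum_jVw^j(s)^2ds .
\]
Since $|\hat h_s(\xi)|\le C\min(1,1/\xi)$, Parseval's identity and Bessel's inequality give
\[
\sum_jVw^j(s)^2\le\frac4{\pi^2}\int_0^\infty\hat h_s^2\,\xi^{1-\eps}d\xi\le \frac C\eps .
\]
Thus $J\le C/\eps$, and $\tau^2J\le C\sigma^2$ because $c_H\le2\eps$.

Take a smooth prior $\Pi$ on the disc of radius $r=\sigma^{2/3}$ around $\vartheta$, vanishing at the boundary, with Fisher information $\mathcal J\le Cr^{-2}\Id$. The van Trees inequality (Gill and Levit (1995)) states that the Bayes risk for $a^\top\vartheta'$ is at least $a^\top(\int\mathcal I\,d\Pi+\mathcal J)^{-1}a$. By Proposition \ref{propI},
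\[
\tau^2\Big(\int\mathcal I\,d\Pi+\mathcal J\Big)\le\big(1+C(r+n^{-1/2}+\sigma^2+\sigma^2r^{-2})\big)I(\vartheta),
\]
which proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thLS}]
For $p\equiv1$ the function $u_p$ is bounded, and its first component is $e_1^\top(\int ff^\top)^{-1}f+O(1/n)=k+O(1/n)$. Proposition \ref{propRho} and Lemma \ref{lemQ}(a) give
\[
\rho_n(T_{\rm LS},H)=\tfrac4{\pi^2}\Lambda Q_\eps(k)+O(1).
\]
We have $|\hat k(\xi)|\le C\min(\xi,1/\xi)$ and $|\xi^\eps-1|\le\eps|\log\xi|\max(1,\xi)$. Hence $Q_\eps(k)=Q_0(k)+O(\eps)$. It remains to use $\eps\Lambda\le1$ and \eqref{logker}. The constant is positive because $k\ne0$.
\end{proof}

\section{The Lower Bound for Smooth Estimators}

Fix $H_0\in[\frac12,1)$ and put $\eps_0=2-2H_0$. For $1\le M\le n$ let $T^M$ be the estimator $T_p$ with weights
\[
p_i=\min(M,1/t_i).
\]
Thus $T^1=T_{\rm LS}$. The case $H_0=\frac12$ of the next theorem is \eqref{intro}.

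\begin{theorem}\label{thMain}
With the infimum taken over all smooth estimators,
\[
\inf_T\sup_{H_0<H<1}\rho_n(T,H)=\frac{(2-2H_0)\log n}{\log\log n+\log\log\log n+O(1)} .
\]
The value on the right is attained by $T^M$ for some $M\asymp(\log n\log\log n)^{1/\eps_0}$. The choice $M=(\log n)^{1/\eps_0}$ attains it up to a factor $1+o(1)$.
\end{theorem}

The competing estimators may be tailored to $n$ and even to the true $\vartheta$. They must only be the same map for all $H$. The theorem follows from a sharp trade-off between the two ends of the range. Put $\ell(A)=\log A+2\log\log A$.

\begin{theorem}\label{thTrade}
There is a constant $A_0$ such that the following holds for $A_0\le A\le\log n$.

(1) Every smooth $T$ with $\rho_n(T,H_0)\le A$ satisfies
\[
\rho_n(T,1)\ge\frac{\eps_0\log n}{\ell(A)+C}.
\]

(2) For some $M\asymp(A\log^2A)^{1/\eps_0}$ we have
\[
\rho_n(T^M,H_0)\le A,\qquad \rho_n(T^M,1)\le\frac{\eps_0\log n}{\ell(A)-C},
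\]
and the larger of these two bounds holds for all $H\in[H_0,1]$.
\end{theorem}

By part (1), a sequence of smooth estimators with bounded loss at one value $H_0$ has worst loss at least $c\log n$. By Theorem \ref{thLS}, the LSE is of optimal order among such sequences.

\begin{lemma}\label{lemUp}
There is a constant $M_0$ such that for $M_0\le M\le n$
\[
\rho_n(T^M,1)\le\frac{\log n}{\log M-C}+C,\qquad\rho_n(T^M,H_0)\le C_2\frac{M^{\eps_0}}{\log^2M}.
\]
The larger of these two bounds holds for all $H\in[H_0,1]$.
\end{lemma}

\begin{proof}
By Proposition \ref{propRho}, $\rho_n(T^M,H)\le(1+Cn^{-1/2})\beta_\eps(u_p)$. The function $\eps\mapsto\beta_\eps(u_p)$ is convex. Indeed, for each bounded scalar $u$, both $Q_\eps(u)$ and
\[
\Lambda Q_\eps(u)=\int_1^n\int_0^\infty\Big(\frac\xi x\Big)^\eps\hat u(\xi)^2\,\frac{d\xi}\xi\,\frac{dx}x
\]
are positive mixtures of exponentials in $\eps$. So it suffices to bound $\beta_0(u_p)$ and $\beta_{\eps_0}(u_p)$.

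Comparing sums with integrals gives $\log M\le\bar p\le1+\log M$. At $\eps=0$, Lemma \ref{lemG} applies with $K=1$ and yields
\[
\beta_0(u_p)\le (G^{-1})_{11}\log n+C\le\frac{\log n}{\log M-C}+C .
\]
At $\eps=\eps_0$ we use $\Lambda\le1/\eps_0$, Lemma \ref{lemQ}(a) and $|u_p|\le C(1+p/\bar p)$:
\[
\beta_{\eps_0}(u_p)\le C+\frac C{\log^2M}\int t^{1-\eps_0}\min(M,1/t)^2dt\le C\frac{M^{\eps_0}}{\log^2M}.
\]
The factor $1+Cn^{-1/2}$ is absorbed in the constants.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thTrade}]
(1) Let $w$ be the function associated with $T$. Then $\int w_1=1$, and by \eqref{Ibounds} at $H_0$,
\[
Q_{\eps_0}(w_1)\le A\,(I^{-1})_{11}\le CA .
\]
Apply Lemma \ref{lemD}(b) to $w_1$ with $N^{\eps_0}=KA\log^2A$. If the constant $K$ is large enough, the last term there is at most $\pi/(4\log A)$. Squaring gives
\[
\frac4{\pi^2}Q_0(w_1)\ge\frac{1-1/\log A}{\log N+C}\ge\frac{\eps_0(1-1/\log A)}{\ell(A)+C}.
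\]
Now use \eqref{sand} at $\eps=0$, where $\Lambda=\log n\ge A$:
\[
\rho_n(T,1)\ge\frac4{\pi^2}Q_0(w_1)(\log n-C)\ge\frac{\eps_0\log n}{\ell(A)+C}\Big(1-\frac C{\log A}\Big).
\]
Since $\ell(A)\le3\log A$, for large $A_0$ the last factor can be absorbed by enlarging the constant in the denominator.

(2) Take $M^{\eps_0}=A\log^2A/C_2$. For large $A_0$ and $n_0$ we have $\max(M_0,A)\le M\le n$. Lemma \ref{lemUp} then gives $\rho_n(T^M,H_0)\le A$ and
\[
\rho_n(T^M,1)\le\frac{\eps_0\log n}{\ell(A)-C}+C .
\]
Since $\log n/\ell(A)^2\ge A/\ell(A)^2\ge c$, the additive constant can be absorbed in the denominator. The bound for intermediate $H$ also comes from Lemma \ref{lemUp}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thMain}]
By continuity the supremum may be taken over $[H_0,1]$. If $A\asymp\log n/\log\log n$, then
\[
\ell(A)=\log\log n+\log\log\log n+O(1).
\]
For the lower bound take $A=2\log n/\log\log n$. Either $\rho_n(T,H_0)>A$, which exceeds the claimed value, or Theorem \ref{thTrade}(1) applies. For the upper bound use Theorem \ref{thTrade}(2) with $A=\eps_0\log n/(2\log\log n)$. The last assertion is Lemma \ref{lemUp} with $M^{\eps_0}=\log n$.
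\end{proof}

\section{Asymptotic Distributions of the Weighted Estimators}

The loss was defined by letting $\sigma\to0$ with $n$ fixed. We now let $n$, $H$ and $\sigma$ vary together. In this section $O_P(x)$ denotes a term with the following property. For every $\delta>0$ there are $K$, $n_1$ and $\sigma_1$ such that the term exceeds $Kx$ in norm with probability at most $\delta$, for all $n\ge n_1$, $\sigma\le\sigma_1$, $H\in[\frac12,1)$ and all admissible $p$.

\begin{proposition}\label{propExp}
Let $p$ be admissible, $B=n^{-1}\sum p_it_i^{1-\eps}$ and $\rho=\rho_n(T_p,H)$. With $w$ as in \eqref{infl},
\[
\tau^{-1}I^{1/2}(T_p-\vartheta)=I^{1/2}\int w\,dZ+O_P\big(\sigma(B+\rho^{1/2})\big).
\]
The first term is centered Gaussian, and its covariance has largest eigenvalue $\rho$.
\end{proposition}

For $T^M$ we have $B\le1+\log M$. So for the LSE and for the estimators of Theorem \ref{thMain}, the remainder is negligible against the square root of the worst loss as soon as $\sigma\to0$. No condition such as $n\sigma\to\infty$ is needed.

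\begin{proof}
Lemma \ref{lemQ}(a) gives $\E Y_i^2\le Ct_i^{2-\eps}$ and $\E\eta_i^2\le Ct_i^{1-\eps}/n$. Since $F_i=f(t_{i-1})+\tau Y_{i-1}e_2$ and $p_i\le1/t_i$,
\[
\E\|\hat G-G\|\le C\tau n^{-1}\sum_it_i^{-1/2}\le C\tau .
\]
In particular $\hat G^{-1}=O_P(1)$. From $Y_i=e^{\theta/n}Y_{i-1}+\lambda\eta_i$ we get
\[
2\lambda e^{\theta/n}Y_{i-1}\eta_i=(Y_i^2-Y_{i-1}^2)-(e^{2\theta/n}-1)Y_{i-1}^2-\lambda^2\eta_i^2 .
\]
Multiply by $p_i$ and sum over $i$. With $p_{n+1}=0$, the first term gives $\sum(p_i-p_{i+1})Y_i^2\ge0$, whose mean is at most
\[
C\sum(p_i-p_{i+1})t_i^{2-\eps}=C\sum p_i(t_i^{2-\eps}-t_{i-1}^{2-\eps})\le CB .
\]
The other two terms also give sums of mean absolute value at most $CB$. Hence $\sum p_iY_{i-1}\eta_i=O_P(B)$.

Let $\zeta=\int u_p\phi\,dZ$. Then $\E|\zeta|^2\le C\rho$ because $I\ge c\,\Id$, and $\E|\zeta|^2\le C\int p^2\le Cn$ by Lemma \ref{lemQ}(a). The vector $\zeta'$ of \eqref{exact} satisfies
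\begin{equation}\label{zeta}
\zeta'-\zeta=\hat G^{-1}\Big[(G-\hat G)\zeta+\tau e_2\sum_ip_iY_{i-1}\eta_i\Big]=O_P(\tau)|\zeta|+O_P(\tau B).
\end{equation}
As $B\le1+\log n$, this gives $\zeta'=O_P(\sqrt n)$. The second derivatives of $z\mapsto\Phi(\lambda z)$ are $O(1/n)$ on $|z|\le n/4$. Taylor's formula therefore yields
\[
\tau^{-1}(T_p-\vartheta)=D\zeta'+O_P(\tau)=D\zeta+O_P\big(\tau(B+\rho^{1/2})\big).
\]
Finally $D\zeta=\int w\,dZ$, and $\tau\|I^{1/2}\|\le C\sigma$ since $c_H\le2\eps$ and $\|I\|\le C/\eps$.
\end{proof}

We next show that the lower bound fails without differentiability. The construction uses the quadratic variations of Istas and Lang (1997). Let $r_i$ be the residuals of the ordinary least squares fit, and $R_i=r_1+\dots+r_i$. For $j=1,2$ put
\[
\nabla_jR_i=R_{i+j}-2R_i+R_{i-j},\qquad V_j=\sum_{i=j}^{n-j}(\nabla_jR_i)^2 .
\]
Let $\hat\eps$ be a point of the grid $\{l/\lceil\log n\rceil:0\le l\le\lceil\log n\rceil\}$ nearest to $2-\log_2(V_2/V_1)$. Let $\check T$ be $T_p$ with $p_i=t_i^{\hat\eps-1}$. This estimator uses neither $H$ nor $\sigma$.

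\begin{theorem}\label{thAd}
We have $\tau^{-1}I^{1/2}(\check T-\vartheta)=O_P(1)$, uniformly in $H\in[\frac12,1)$. No sequence of smooth estimators has this property.
\end{theorem}

\begin{proof}
Write $Z_i=Z_{t_i}$. The integrand of $\nabla_jZ_i$ has sine transform $4\xi^{-1}\sin^2(j\xi/2n)\cos(\xi t_i)$. Hence
\[
\E[\nabla_jZ_i\nabla_jZ_l]=\Big(\frac jn\Big)^{2-\eps}\Big[\gamma\Big(\frac{i-l}j\Big)+\gamma\Big(\frac{i+l}j\Big)\Big],
\]
where $\gamma(y)=8\int_0^\infty x^{\eps-3}\sin^4(x/2)\cos(yx)\,dx$. Uniformly in $\eps\in[0,1]$ we have $\gamma(0)\ge c$ and, by one integration by parts, $|\gamma(y)|\le C/(1+|y|)$. Computing the mean and the variance gives
\begin{equation}\label{qv}
\sum_i(\nabla_jZ_i)^2=n(j/n)^{2-\eps}\gamma(0)\big(1+O_P(n^{-1/2})\big).
\end{equation}

By \eqref{rec} and \eqref{exact} with $p\equiv1$,
\[
r_i/(\lambda\tau)=\eta_i-n^{-1}(\zeta'_1+\zeta'_2U_{i-1}).
\]
Here $\zeta'=O_P(1)$ by \eqref{zeta}, and the term $\zeta_1'$ cancels in $\nabla_jR$. Lemma \ref{lemQ}(a) and \eqref{rec} give
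\[
\E(\eta_i-Z_i+Z_{i-1})^2\le Cn^{-3},\qquad\E(U_i-U_{i-1})^2\le Cn^{-1}.
\]
So the vector $\nabla_jR/(\lambda\tau)-\nabla_jZ$ has Euclidean norm $O_P(n^{-1})$. By \eqref{qv}, the norm of $\nabla_jZ$ is of order at least $n^{-1/2}$. Therefore
\[
V_2/V_1=2^{2-\eps}\big(1+O_P(n^{-1/2})\big),
\]
and $|\hat\eps-\eps|\le1/\lceil\log n\rceil$ with probability tending to one.

At most three grid points $\eps'$ satisfy this inequality. For each of them, the deterministic weights $p_i=t_i^{\eps'-1}$ obey $e^{-1}\le p_it_i^{1-\eps}\le e$. Thus $B\le e$ and $\bar p\ge\Lambda/e$. Lemma \ref{lemG} and Proposition \ref{propRho} give $\rho_n(T_p,H)\le C(\Lambda/\bar p+1)\le C$. The first assertion follows from Proposition \ref{propExp} and a union bound.

For smooth $T$ and each large $n$, Theorem \ref{thMain} provides $H\in(\frac12,1)$ with $\rho_n(T,H)\ge c\log n/\log\log n$. As $\sigma\to0$, the normalized error converges to a Gaussian vector that has variance $\rho_n(T,H)$ in some direction. This contradicts a uniform $O_P(1)$ bound.
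\end{proof}

\section{Example}

The loss of the LSE concerns the initial drift $v$. Its covariance $\Sigma$ is bounded, and by \eqref{Ibounds}
\[
a^\top I^{-1}a\ge a_2^2/I_{22}\ge ca_2^2 .
\]
So the LSE loses only a bounded factor for $\theta$, and also for $\mu=v-\theta x_0$ when $x_0\ne0$. When $x_0=0$, the value used for the tables of Zhang et al. (2020), we have $\mu=v$. The proof of Theorem \ref{thLS} then shows that the variance ratio for $\mu$ itself is $\kappa(\theta)\Lambda+O(1)$.

For $\theta=0$ we have $k(t)=4-6t$, and
\[
\iint s^jt^l\log\frac{s+t}{|s-t|}\,ds\,dt=\frac{b_j+b_l}{j+l+2},\qquad b_j=\int_0^1r^j\log\frac{1+r}{1-r}\,dr .
\]
Since $b_0=2\log2$ and $b_1=1$, the double integral in Theorem \ref{thLS} equals $16b_0-16(b_0+b_1)+18b_1=2$. Hence $\kappa(0)=4/\pi^2$. The worst loss of the LSE over $H\in(\frac12,1)$ is then $\frac4{\pi^2}\log n+O(1)$. The weights $\min(\log n,1/t_i)$ reduce it to $(1+o(1))\log n/\log\log n$, which is optimal among smooth estimators.

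\section*{\normalsize Conclusion and future work}

For small noise and $\mu+\theta x_0\ne0$, the worst loss over $H\in(\frac12,1)$ is of order $\log n$ for least squares and $\log n/\log\log n$ for the best smooth estimator. An estimator that reads $H$ from the residuals has error of the optimal order in probability. These statements are asymptotic, and we have not computed the $O(1)$ terms, which matter at moderate $n$. It remains open whether the $O(1)$ term in Theorem \ref{thMain} converges, and what the corresponding result is for $H<\frac12$.

\end{document}
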